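\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,xspace}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\conef}{\texttt{ConEF}\xspace}
\newcommand{\name}{\texttt{MP-ConEF}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}\newcommand{\be}{\mathbf{e}}\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}\newcommand{\bv}{\mathbf{v}}\newcommand{\bc}{\mathbf{c}}
\newcommand{\bh}{\mathbf{h}}\newcommand{\bu}{\mathbf{u}}\newcommand{\bw}{\mathbf{w}}
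\newcommand{\bn}{\mathbf{n}}\newcommand{\bd}{\mathbf{d}}\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bphi}{\bm{\phi}}\newcommand{\bzeta}{\bm{\zeta}}\newcommand{\bxi}{\bm{\xi}}

\title{The exact price of a compressed buffer in error feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contractive error feedback (\conef) saves memory by storing the error of a
$\delta$-contractive gradient compressor through an unbiased compressor of relative variance
$\theta$. Its known analysis needs bounded gradients and $\delta(1+\sqrt\theta)^2<1$. We give a
method that converges for every $\delta<1$ and every $\theta$, without bounded gradients. Each
worker still sends one compressed message and stores one compressed vector per round, but it
calls the gradient compressor $q$ times locally. If $\delta^q(1+\theta)<1$, the leading term of
the rate is that of parallel SGD with the variance $\sigma^2$ multiplied by an explicit factor
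$\kappa_q$. If $\delta^q(1+\theta)>1$, a leaky variant drives the squared gradient norm down to
$\sigma^2(\delta^q/(1-\delta^q)-1/\theta)$. Both results are optimal among linear-span methods
with these resources that rewrite the buffer in every round. The threshold and the error floor
are exact. The factor $\kappa_q$ is exact on quadratics, and it determines the nonconvex rate up
to an absolute constant.
\end{abstract}

\section{Introduction}
Consider $N$ workers that jointly solve
\begin{align}\label{eq.prob}
\min_{\bx\in\mathbb{R}^d} f(\bx),
\end{align}
where $f$ is smooth, possibly nonconvex, and bounded below by $f^*$. In each of $T$ rounds, every
worker computes one stochastic gradient at the shared model. Bandwidth allows it to send one
compressed vector, and memory allows it to carry one compressed vector to the next round. We
study how fast \eqref{eq.prob} can be solved under both restrictions.

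\textbf{Communication efficiency.} Biased compressors such as top-$k$ are usually paired with
error feedback, in which a worker stores what it did not send and adds it to its next gradient
\cite{seide,stich18,karimireddy}. With an exact buffer, compression leaves the leading term of the
SGD rate unchanged, and bounded gradients are not needed \cite{stich20}. Lower bounds and tight
analyses are available when memory is unrestricted \cite{huang,thomsen}. Another approach drops
the buffer and makes the message unbiased, by sending a second message \cite{horvath21} or by
sampling one piece of a decomposition of the gradient \cite{wang,zukerman}. This enlarges the
variance in the leading term.

\textbf{Compressing the buffer.} Li, Zheng, Raman, Shrivastava and Giannakis \cite{li} proposed
\conef, which stores the error of a $\delta$-contractive compressor $\cQ$ through an unbiased
compressor $\cC$ of relative variance $\theta$. Their Theorem~1 bounds the average squared gradient
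norm by
\begin{align}\label{eq.old}
\mathcal{O}\Big(\frac{L(f(\bx_0)-f^*)+(1+\delta\theta)(\sigma^2+G^2)}{\sqrt{NT}}\Big),
\end{align}
where $L$ is the smoothness constant, $\sigma^2$ the gradient variance, and $G$ a bound on the
gradient. The statement does not relate $\delta$ to $\theta$, but the proof does. Lemma~1 of
\cite{li} requires
\begin{align}\label{eq.oldcond}
\delta(1+\sqrt\theta)^2<1,
\end{align}
and the constant hidden in \eqref{eq.old} diverges at the boundary of this region. For $\delta$
near one, \eqref{eq.oldcond} allows only $\theta\lesssim(1-\delta)^2/4$, so the buffer must be
almost exact. The later analysis of MicroAdam \cite{microadam} assumes the same condition and
bounded gradients, and its private variant keeps the condition \cite{dpmicroadam}. LoCo
\cite{loco} treats fixed-point rounding under assumptions on the bit lengths. We know of no
published analysis for general $\cQ$ and $\cC$ beyond \eqref{eq.oldcond}, and of no published lower
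bound in terms of $\theta$.

Our contributions are the following.
\begin{itemize}
\item \textbf{Convergence for all $\delta$ and $\theta$.} We introduce \name, which calls $\cQ$
locally $q$ times and has the same message size and buffer as \conef. Whenever
$\delta^q(1+\theta)<1$, it converges like SGD with variance $\kappa_q\sigma^2$, without a gradient
bound (Theorem~\ref{thm.main}).
\item \textbf{Optimality for every $q$.} No linear-span method with these resources has a smaller
factor than $\kappa_q$ (Theorem~\ref{thm.lower}).
\item \textbf{The exact error floor.} If $\delta^q(1+\theta)>1$, no such method converges in the
worst case, so \eqref{eq.old} cannot hold without some restriction. We determine the best
attainable accuracy, including its constant, and give a method that attains it
(Theorems~\ref{thm.leaky} and~\ref{thm.floor}).
\end{itemize}

\section{Preliminaries}
\textbf{Notation.} Vectors are bold and $\|\cdot\|$ is the Euclidean norm. A bar denotes an
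average over workers. We write $P_V$ for the orthogonal projection onto a subspace $V$, and
$P_\bc$ for the projection onto the span of $\bc$. Throughout,
\[
\alpha=1-\delta,\qquad \Theta=1+\theta,\qquad
H_T=\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bx_t)\|^2 .
\]

Alg.~\ref{alg.conef} recalls \conef. Here $\bg_t^i$ is the stochastic gradient of worker $i$ at
$\bx_t$. We keep the step size outside the compressors. The form in \cite{li} is obtained by using
$\cQ(\eta\,\cdot)/\eta$ and $\cC(\eta\,\cdot)/\eta$, which have the same parameters $\delta$ and
$\theta$.

\begin{algorithm}[H]
\caption{\conef \cite{li}}\label{alg.conef}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $\bx_0$, step size $\eta$, and $\be_0^i=\mathbf 0$ for all $i$
\For{$t=0,\dots,T-1$, on all workers $i$ in parallel}
\State $\bp_t^i=\bg_t^i+\be_t^i$, and send $\bmm_t^i=\cQ(\bp_t^i)$
\State $\bx_{t+1}=\bx_t-\eta\bar\bmm_t$
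\State $\be_{t+1}^i=\cC(\bp_t^i-\bmm_t^i)$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Memory saving via matching pursuit (\name)}
In the worst case, a round of \conef multiplies the energy of the buffer by $\delta$ in $\cQ$ and
by $\Theta$ in $\cC$. Compressing the residual $q$ times would replace $\delta$ by $\delta^q$, but
it would also produce $q$ messages. Alg.~\ref{alg.mp} computes all $q$ pieces and sends only one,
chosen at random. The pieces are damped by factors $\lambda_k<1$, which balance the noise of this
sampling against the noise of $\cC$.

\begin{algorithm}[H]
\caption{\name}\label{alg.mp}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $\bx_0$, $\eta$, $(\lambda_k,\pi_k)_{k=1}^q$, and $\be_0^i=\mathbf 0$ for all $i$
\For{$t=0,\dots,T-1$, on all workers $i$ in parallel}
\State $\br_0=\bp_t^i=\bg_t^i+\be_t^i$
\For{$k=1,\dots,q$}
\State $\bc_k=\cQ(\br_{k-1})$,\quad $\bv_k=\lambda_kP_{\bc_k}\br_{k-1}$,\quad $\br_k=\br_{k-1}-\bv_k$
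\EndFor
\State draw $J\sim\pi$ independently, and set $\by=\br_q+\bv_J/\pi_J$
\State send $\bmm_t^i=P_{\bc_J}\by$
\State $\bx_{t+1}=\bx_t-\eta\bar\bmm_t$
\State $\be_{t+1}^i=\cC(\by-\bmm_t^i)$
\EndFor
\end{algorithmic}
\end{algorithm}

The message is a scalar multiple of one output of $\cQ$, so it keeps the sparse, low-rank or sign
format of that output. An implementation can draw $J$ first, overwrite the gradient with $\br_k$,
and retain only $\bc_J$ and one scalar. For $q=1$ we have $\by=\bp_t^i$, and the method coincides
with \conef for top-$k$ and random-$k$.

The inner loop is a damped form of matching pursuit \cite{mallat}. Huang et al.\ \cite{huang} also
compress residuals repeatedly, and send every piece. Sampling one piece with an importance weight
is the idea behind \cite{wang,zukerman}. What we add is the coupling with a compressed buffer and
the following choice of parameters.

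A \emph{schedule} is a vector $\lambda\in(0,1)^q$ with $\prod_k(1-\alpha\lambda_k)=1/\Theta$. For
$\theta>0$, a schedule exists if and only if $\delta^q\Theta<1$. Given a schedule, set
\begin{align}\label{eq.param}
U_k=\Theta\prod_{j\le k}(1-\alpha\lambda_j),\quad
\nu_k=\frac{U_k\lambda_k}{1-\lambda_k},\quad
\nu=\sum_{k=1}^q\nu_k,\quad
\pi_k=\frac{\nu_k}{\nu},\quad
\tau=\frac\nu\theta,\quad
\kappa=\frac{1+\theta\tau}{1+\theta}.
\end{align}
Thus $U_0=\Theta$ and $U_q=1$. Let $\kappa_q$ be the infimum of $\kappa$ over schedules.

\begin{proposition}\label{prop.kappa}
Let $\theta>0$ and $\delta^q\Theta<1$.

(i) Every schedule has $\tau\ge1/\alpha$. The constant schedule has $\tau=1/(1-\delta\Theta^{1/q})$.

(ii) For $a_0\ge1$, define $a_k=\big(a_{k-1}^2+\frac\alpha\delta(a_{k-1}-1)^2\big)^{1/2}$. Then
\begin{align}\label{eq.dual}
\kappa_q=\max_{a_0\ge1}\Big\{\frac1\Theta+\frac1\alpha\Big(a_0^2-\frac{a_q^2}{\Theta}\Big)\Big\}.
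\end{align}
The maximum is attained at the unique root $a_0>1$ of
$\prod_{k=0}^{q-1}\frac{a_k-\alpha}{\delta a_k}=\Theta$. For this root, the schedule
$\lambda_k=\frac{a_{k-1}-1}{a_{k-1}-\alpha}$ has $\kappa=\kappa_q$.
\end{proposition}
The proof is in Appendix~\ref{app.kappa}. Part (i) gives
\begin{align}\label{eq.ends}
\kappa_1=\frac{1-\delta}{1-\delta(1+\theta)},\qquad
\kappa_q\ge\kappa_\infty:=\lim_{q\to\infty}\kappa_q=1+\frac{\delta}{1-\delta}\cdot\frac{\theta}{1+\theta}.
\end{align}
If $q\ge2\log\Theta/\log(1/\delta)$, the constant schedule has $\tau\le1/(1-\sqrt\delta)\le2/\alpha$,
so $\kappa_q\le2\kappa_\infty$.

\subsection{Convergence}
We use the assumptions of \cite{li}, with the gradient bound removed.

\begin{assumption}\label{as.1}
The gradient of $f$ is $L$-Lipschitz, and $f(\bx_0)-f^*\le\Delta$.
\end{assumption}
\begin{assumption}\label{as.2}
$\E[\bg_t^i]=\nabla f(\bx_t)$ and $\E\|\bg_t^i-\nabla f(\bx_t)\|^2\le\sigma^2$.
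\end{assumption}
\begin{assumption}\label{as.3}
$\E[\cC(\by)]=\by$ and $\E\|\cC(\by)-\by\|^2\le\theta\|\by\|^2$ for all $\by$.
\end{assumption}
\begin{assumption}\label{as.4}
$\E\|\cQ(\by)-\by\|^2\le\delta\|\by\|^2$ for all $\by$, where $\delta\in(0,1)$.
\end{assumption}

We take $L,\Delta,\sigma,\theta>0$. The expectations in Assumptions~\ref{as.2}--\ref{as.4} are
conditional on everything generated before the call, so compressors may depend on the past. Within
a round, the gradients of different workers are conditionally independent, and so are their calls
to $\cC$. The latter is also used in \cite[Lemma~2]{li}. Calls to $\cQ$ by different workers may
share randomness.

\begin{theorem}\label{thm.main}
Let Assumptions~\ref{as.1}--\ref{as.4} hold, and let $\delta^q(1+\theta)<1$. For any schedule and
any $0<\eta\le\eta_0:=1/(20L\tau(1+\kappa/N))$, \name satisfies
\begin{align}\label{eq.main}
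H_T\le\frac{2\Delta}{\eta T}+\frac{2L\eta\kappa\sigma^2}{N}+4L^2\eta^2\tau\sigma^2 .
\end{align}
The choice $\eta=\min\big\{\eta_0,(\frac{N\Delta}{\kappa L\sigma^2T})^{1/2},
(\frac{\Delta}{L^2\tau\sigma^2T})^{1/3}\big\}$ gives, for all $T\ge1$,
\begin{align}\label{eq.tuned}
H_T\le4\sqrt{\frac{\kappa L\Delta\sigma^2}{NT}}
+6\Big(\frac{\sqrt\tau L\Delta\sigma}{T}\Big)^{2/3}
+\frac{40\tau(1+\kappa/N)L\Delta}{T}.
\end{align}
The choice $\eta=(\frac{2N\Delta}{\kappa L\sigma^2T})^{1/2}$ gives
$H_T\le(1+o(1))\sqrt{2\kappa L\Delta\sigma^2/(NT)}$ as $T\to\infty$.

If $\delta(1+\theta)<1$, these bounds also hold for \conef itself, with $\kappa=\kappa_1$ and
$\tau=1/(1-\delta\Theta)$.
\end{theorem}
The proof is in Appendix~\ref{app.main}.

\textbf{Comparison with earlier bounds.} Theorem~\ref{thm.main} covers every pair
$(\delta,\theta)$, because $q$ is free, and it contains no $G$. Its asymptotic form is the usual
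bound for parallel SGD with $\sigma^2$ replaced by $\kappa\sigma^2$. By \eqref{eq.ends}, a constant
factor $\kappa$ is attainable whenever $\theta=\mathcal O(1-\delta)$, whereas \eqref{eq.oldcond}
gives no guarantee beyond $\theta\approx(1-\delta)^2/4$. For every $\theta$, the factor
$\kappa_\infty$ is smaller than $1/(1-\delta)$, which is the factor of rescaled random-$k$ without
a buffer. The two improved variants in \cite{li} are instances of \conef with $\theta$ replaced by
$\theta^2$ and by $\delta\theta$, so the theorem applies to them as well.

\subsection{Leaky \name}
Suppose now that the number of local calls is too small, so that $\delta^q\Theta>1$. The buffer can
be kept stable by discounting it, a device used with exact buffers in \cite{wu}. The
\emph{leaky} variant runs Alg.~\ref{alg.mp} with $\lambda_k=1$ and $\pi_k=1/q$, and replaces the
message and the buffer by
\begin{align}\label{eq.leaky}
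\bmm_t^i=q\bv_J,\qquad \be_{t+1}^i=\cC(\beta\br_q),\qquad
\beta=\frac{1-\delta^q}{\delta^q\theta}\in(0,1).
\end{align}
Its accuracy is governed by
\[
\Gamma_q=\frac{\delta^q}{1-\delta^q}-\frac1\theta ,
\]
which is positive exactly when $\delta^q\Theta>1$.

\begin{theorem}\label{thm.leaky}
Let Assumptions~\ref{as.1}--\ref{as.4} hold, and let $\delta^q(1+\theta)>1$. There is a constant
$K$, depending only on $\delta,\theta,q$, such that for $T\ge K$ leaky \name with
$\eta=1/(L\sqrt T)$ satisfies
\[
H_T\le\Gamma_q\sigma^2+\frac{K(L\Delta+\sigma^2)}{\sqrt T}.
\]
\end{theorem}
The proof is in Appendix~\ref{app.leaky}. For $q=1$ and $\theta\to\infty$, the first term tends to
$\delta\sigma^2/(1-\delta)$. This is the floor that the analysis of biased SGD in \cite{ajalloeian}
gives when there is no buffer.

\section{Limits of a compressed buffer}
We now show that $\kappa_q$ and $\Gamma_q$ cannot be improved by recombining the same vectors in
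any other way.

\begin{definition}\label{def.span}
Translate so that $\bx_0=\mathbf 0$, and let $\be_0^i=\mathbf 0$. Let $\mathcal P_t$ be the span of
all messages sent before round $t$. A \emph{$q$-call span method} acts as follows in round $t$.
\begin{enumerate}
\item It picks $\bx_t\in\mathcal P_t$, and worker $i$ receives $\bg_t^i$.
\item Worker $i$ calls $\cQ$ at most $q$ times. Each input lies in the span of $\mathcal P_t$,
$\be_t^i$, $\bg_t^i$, and the outputs that this worker has obtained in this round.
\item Worker $i$ sends zero or a scalar multiple of one of these outputs.
\item Worker $i$ sets $\be_{t+1}^i=\cC(\by)$, where $\by$ lies in the span from step 2 enlarged by
$\mathcal P_{t+1}$.
\end{enumerate}
The method returns some $\hat\bx\in\mathcal P_T$. Every choice may be random and may depend on the
entire history of all workers.
\end{definition}

The class contains \conef, the partial \conef of \cite{li}, both of our methods, and their
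combinations with server-side momentum. It grants free exchange of scalars and free access to all
past messages. It excludes methods that change coordinates, such as the random rotations of
\cite{drive}, and methods that keep a buffer without passing it through $\cC$ again. We claim no
lower bound for those.

Let $\cR_T$ be the infimum, over $q$-call span methods, of the worst-case value of
$\E\|\nabla f(\hat\bx)\|^2$. The worst case is over all dimensions, objectives, gradient oracles and
compressors that satisfy Assumptions~\ref{as.1}--\ref{as.4}. Define $\cR_T^{\rm quad}$ in the same
way for the objectives $f(\bx)=\frac L2\|\bx\|^2-\langle\bm\mu,\bx\rangle$ with
$\|\bm\mu\|^2\le2L\Delta$. Limits in $T$ are taken with the other parameters fixed.

\subsection{The optimal slowdown}
\begin{theorem}\label{thm.lower}
Let $\delta^q(1+\theta)<1$. Then
\[
\cR_T^{\rm quad}=(1+o(1))\frac{\kappa_q\sigma^2}{NT}.
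\]
Moreover, there is an absolute constant $c>0$ such that, for all sufficiently large $T$,
\[
c\sqrt{\frac{\kappa_qL\Delta\sigma^2}{NT}}\le\cR_T\le2\sqrt{\frac{\kappa_qL\Delta\sigma^2}{NT}} .
\]
\end{theorem}
The proof is in Appendix~\ref{app.lower}. Its hard compressor $\cQ$ depends on the past, as our
assumptions allow. For the optimal schedule, the leading term of Theorem~\ref{thm.main} is
therefore optimal in all of $\delta,\theta,q,N,L,\Delta,\sigma$ and $T$. In particular, \conef is
an optimal one-call method whenever $\delta(1+\theta)<1$.

\subsection{The optimal error floor}
\begin{theorem}\label{thm.floor}
Let $\delta^q(1+\theta)\ge1$. Then $\cR_T\ge\cR_T^{\rm quad}\ge\min\{\Gamma_q\sigma^2,2L\Delta\}$
for all $N$ and $T$, and
\[
\lim_{T\to\infty}\cR_T=\min\{\Gamma_q\sigma^2,\,2L\Delta\}.
\]
If $\delta^q(1+\theta)=1$, then also
$\cR_T^{\rm quad}\ge\min\{\sigma^2/(\theta(T+1)),\,2L\Delta\}$ for all $N$ and $T$. These lower
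bounds hold with fixed memoryless compressors and i.i.d.\ additive gradient noise.
\end{theorem}
The proof is in Appendix~\ref{app.floor}. Thus linear speedup on quadratics is already lost at the
threshold, and convergence is lost beyond it. The proof also applies to an objective with bounded
gradient. Hence \conef satisfies no dimension-free bound of the form \eqref{eq.old} when
$\delta(1+\theta)>1$.

\section{Numerical illustration}
Table~\ref{tab.values} evaluates the formulas at $\delta=0.99$, the worst-case parameter of
top-$k$ with $k=d/100$. The entries are worst-case quantities, not measurements. For $\theta=1/8$,
no one-call method converges in the worst case, while the constant schedule with $q=24$ has
$\kappa<23$.

\begin{table}[h]
\centering
\caption{Values at $\delta=0.99$. Rescaled random-$k$ without a buffer has factor $100$.}\label{tab.values}
\begin{tabular}{c|c|c|c|c}
\hline
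$\theta$ & \eqref{eq.oldcond} holds & one call & least $q$ with $\delta^q\Theta<1$ & $\kappa_\infty$\\ \hline
$10^{-5}$ & yes & $\kappa_1\approx1.001$ & $1$ & $\approx1.001$\\
$0.005$ & no & $\kappa_1\approx1.98$ & $1$ & $\approx1.49$\\
$1/8$ & no & floor $91\sigma^2$ & $12$ & $12$\\
$1$ & no & floor $98\sigma^2$ & $69$ & $50.5$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion and future work}
For span methods, error feedback with a compressed buffer has a threshold at
$\delta^q(1+\theta)=1$. Below it, the variance is multiplied by $\kappa_q$. Above it, there is an
error floor $\Gamma_q\sigma^2$. Local calls to the compressor move any pair $(\delta,\theta)$
below the threshold without a second message or a second buffer.

Three questions remain. We do not claim that the lower-order terms in \eqref{eq.tuned} are optimal.
For $q>1$, workers sample their pieces independently, so the messages generally need a server or
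AllGather, and an AllReduce version would be useful. Finally, as in \cite{li}, all workers sample
gradients of the same objective, and heterogeneous data are not covered.

\newpage
\appendix
\begin{center}{\LARGE\bf Appendix}\end{center}

\section{Additional details}
\subsection{Proof of Proposition~\ref{prop.kappa}}\label{app.kappa}
(i) Since $U_{k-1}-U_k=\alpha\lambda_kU_{k-1}$, we have
\[
\nu_k=\frac{U_{k-1}-U_k}{\alpha}\cdot\frac{1-\alpha\lambda_k}{1-\lambda_k}.
\]
The last fraction is at least one, and $\sum_k(U_{k-1}-U_k)=\theta$. Hence $\tau\ge1/\alpha$. For
the constant schedule, $1-\alpha\lambda_k=\Theta^{-1/q}$ and
$\alpha(1-\lambda_k)=\Theta^{-1/q}-\delta$, which gives the stated value of $\tau$.

(ii) For $\lambda\in(0,1)$ and $a\ge1$, Cauchy--Schwarz applied to $a=1+(a-1)$ gives
\[
a^2\le\Big(\frac{1-\lambda}{\lambda}+\delta\Big)\Big(\frac{\lambda}{1-\lambda}+\frac{(a-1)^2}{\delta}\Big)
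=\frac{1-\alpha\lambda}{\lambda}\Big(\frac{\lambda}{1-\lambda}+\frac{(a-1)^2}{\delta}\Big),
\]
with equality when $\lambda=(a-1)/(a-\alpha)$. Therefore, for any schedule and any $a_0\ge1$,
\[
U_{k-1}a_{k-1}^2-U_ka_k^2
=\alpha U_k\Big(\frac{\lambda_ka_{k-1}^2}{1-\alpha\lambda_k}-\frac{(a_{k-1}-1)^2}{\delta}\Big)\le\alpha\nu_k .
\]
Summing gives $\Theta a_0^2-a_q^2\le\alpha\nu$. So the expression in \eqref{eq.dual} is at most
$(1+\nu)/\Theta=\kappa$.

Each $a_k$ is continuous and increasing in $a_0$, is at least $a_0$, and equals one when $a_0=1$.
Hence $\prod_{k<q}(a_k-\alpha)/(\delta a_k)$ increases continuously from $1$ to $\delta^{-q}$, and
it equals $\Theta$ at a unique $a_0>1$. For this $a_0$, the stated $\lambda_k$ lie in $(0,1)$ and
satisfy $1-\alpha\lambda_k=\delta a_{k-1}/(a_{k-1}-\alpha)$. They therefore form a schedule, and
all the inequalities above are equalities. \qed

\subsection{A common construction for the lower bounds}\label{app.setup}
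Write the space as $\mathbb R\bu\oplus E$, where $\bu$ is a unit vector and $E=\bu^\perp$ has a
fixed orthonormal basis. A \emph{fresh vector} $\bw$ is a basis vector that has not been used
before, multiplied by an independent uniform sign.

Along a run we maintain a vector $\bphi\in E$, initially zero. The coordinate
$\langle\bphi,\bw\rangle$ is assigned when $\bw$ is first used, and is never changed afterwards.
For a vector $\bn$ and a subspace $V$ in the span of the used basis vectors, define
\[
\ell(\bn)=\bn+\langle\bphi,\bn\rangle\bu,\qquad S(V)=\|P_V\bphi\|^2 .
\]
Later assignments do not alter these quantities. The function $S$ is additive over orthogonal sums,
and $\langle\bphi,\bn\rangle^2\le S(V)\|\bn\|^2$ for $\bn\in V$. So $S(V)$ measures how well a
vector of $\ell(V)$ can be aligned with $\bu$.

We also maintain mutually orthogonal subspaces $W,V_1,\dots,V_N$, initially zero, with the
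following invariant:
\begin{quote}
all messages lie in $\ell(W)$, and all vectors available to worker $i$ lie in $\ell(W\oplus V_i)$.
\end{quote}
To \emph{publish} a vector of $V_i$ means to add it to $W$ and to replace $V_i$ by the orthogonal
complement of that vector in $V_i$. Both lower bounds use the following two steps.

\textbf{Gradient step.} The oracle returns $\nabla f(\bx_t)+\sigma\bw$ with $\bw$ fresh. This
satisfies Assumption~\ref{as.2}. The only property of $f$ that we use is
\begin{align}\label{eq.gradform}
\nabla f(\bx_t)=\ell(\bn')+\gamma\bu\quad\text{for some }\bn'\in W,\ |\gamma|\le G.
\end{align}
Assign $\langle\bphi,\bw\rangle=\gamma/\sigma$ and add $\bw$ to $V_i$. The stochastic gradient
equals $\ell(\bn'+\sigma\bw)$, so the invariant is kept. The value $S(V_i)$ grows by at most
$G^2/\sigma^2$. Condition \eqref{eq.gradform} always holds for
\begin{align}\label{eq.quad}
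f(\bx)=\tfrac L2\|\bx\|^2-G\langle\bu,\bx\rangle,\qquad G^2\le2L\Delta .
\end{align}

\textbf{Storage step.} Let $\cC(\by)=\by+\sqrt\theta\|\by\|\bw$ with $\bw$ fresh. This satisfies
Assumption~\ref{as.3}. Write $\by=\ell(\bn_0+\bn)$ with $\bn_0\in W$ and $\bn\in V_i$. Assign
$\langle\bphi,\bw\rangle=0$, and replace $V_i$ by the span of $\bn+\sqrt\theta\|\by\|\bw$. The
invariant is kept, because the worker retains only $\cC(\by)$. The new value of $S(V_i)$ is zero if
$\bn=\mathbf 0$. Otherwise, since $\|\by\|\ge\|\bn\|$,
\begin{align}\label{eq.store}
S_{\rm new}=\frac{\langle\bphi,\bn\rangle^2}{\|\bn\|^2+\theta\|\by\|^2}\le\frac{S_{\rm old}}{\Theta}.
\end{align}
If $S(W)=0$, then $\|\by\|^2\ge\|\bn\|^2+\langle\bphi,\bn\rangle^2$, and the same formula gives
\begin{align}\label{eq.store2}
\frac{S_{\rm new}}{1+S_{\rm new}}
\le\frac1\Theta\cdot\frac{\langle\bphi,\bn\rangle^2}{\|\bn\|^2+\langle\bphi,\bn\rangle^2}
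\le\frac1\Theta\cdot\frac{S_{\rm old}}{1+S_{\rm old}} .
\end{align}

\section{Proof of Theorem~\ref{thm.main}}\label{app.main}
\begin{proof}
Write $\bh_t=\nabla f(\bx_t)$ and $H=H_T$, and define
\[
\bzeta_t^i=\bmm_t^i+\be_{t+1}^i-\bp_t^i,\qquad \bxi_t=\bar\bg_t-\bh_t+\bar\bzeta_t .
\]
All second moments are finite, by induction on $t$. By Proposition~\ref{prop.kappa}(i), we have
$\tau>1$ and $\kappa>1$. As in \cite{karimireddy,stich20,li}, consider the virtual iterate
$\bz_t=\bx_t-\eta\bar\be_t$. It satisfies $\bz_0=\bx_0$ and
\[
\bz_{t+1}=\bz_t-\eta(\bh_t+\bxi_t).
\]
By Lemma~\ref{lem.step}, $\bxi_t$ has mean zero given the state at the start of round $t$.
Smoothness gives
\[
\E f(\bz_{t+1})\le\E f(\bz_t)-\eta\E\langle\nabla f(\bz_t),\bh_t\rangle
+\frac{L\eta^2}{2}\big(\E\|\bh_t\|^2+\E\|\bxi_t\|^2\big),
\]
and also $\langle\nabla f(\bz_t),\bh_t\rangle\ge\|\bh_t\|^2-L\eta\|\bar\be_t\|\|\bh_t\|$. By
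Cauchy--Schwarz and Lemma~\ref{lem.avg}, the time average of $\E[\|\bar\be_t\|\|\bh_t\|]$ is at
most $\sigma\sqrt{2\tau H}+2\tau H$. Sum over $t$, divide by $\eta T$, and apply
Lemma~\ref{lem.avg} to $\bxi_t$:
\begin{align}\label{eq.master}
H\le\frac{\Delta}{\eta T}+L\eta\sigma\sqrt{2\tau H}+\frac52L\eta\tau H
+\frac{L\eta\kappa}{2N}\big(\sigma+\sqrt{5\tau H}\big)^2 .
\end{align}
Now use $L\eta\sigma\sqrt{2\tau H}\le H/4+2L^2\eta^2\tau\sigma^2$ and
$(\sigma+\sqrt{5\tau H})^2\le2\sigma^2+10\tau H$. For $\eta\le\eta_0$, the total coefficient of $H$
on the right is at most $\frac14+L\eta\tau(\frac52+\frac{5\kappa}N)\le\frac12$. This proves
\eqref{eq.main}.

To obtain \eqref{eq.tuned}, bound $1/\eta$ by the sum of the reciprocals of the three candidate
step sizes. For $\eta=(2N\Delta/(\kappa L\sigma^2T))^{1/2}$ and large $T$, \eqref{eq.main} gives
$H=\mathcal O(T^{-1/2})$. Inserting this in the right side of \eqref{eq.master} yields
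\[
H\le\frac{\Delta}{\eta T}+\frac{L\eta\kappa\sigma^2}{2N}+\mathcal O(T^{-3/4})
=\sqrt{\frac{2\kappa L\Delta\sigma^2}{NT}}+\mathcal O(T^{-3/4}).
\]
Both lemmas below also cover \conef, so the same proof applies to it.
\end{proof}

\begin{lemma}\label{lem.step}
Fix a worker and a round, and condition on the past and on all gradients of the round. Let
$\be^+$ be the new buffer. Then
\[
\E\bzeta=\mathbf 0,\qquad
\E\|\be^+\|^2\le\Big(1-\frac1\tau\Big)\|\bp\|^2,\qquad
\E\|\bzeta\|^2\le(\kappa-1)\big(\|\bp\|^2-\E\|\be^+\|^2\big).
\]
Moreover, $\E\langle\bzeta^i,\bzeta^j\rangle=0$ for distinct workers $i$ and $j$.
\end{lemma}
\begin{proof}
Since $\|\br-P_\bc\br\|\le\|\br-\bc\|$, Assumption~\ref{as.4} gives
$\E\|P_{\bc_k}\br_{k-1}\|^2\ge\alpha\E\|\br_{k-1}\|^2$. By construction,
\[
\|\br_k\|^2=\|\br_{k-1}\|^2-(2\lambda_k-\lambda_k^2)\|P_{\bc_k}\br_{k-1}\|^2,\qquad
\frac{\|\bv_k\|^2}{\nu_k}=\frac{\lambda_k-\lambda_k^2}{U_k}\|P_{\bc_k}\br_{k-1}\|^2 .
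\]
Consequently,
\[
\E\Big[\frac{\|\br_k\|^2}{U_k}+\frac{\|\bv_k\|^2}{\nu_k}\Big]
\le\frac{1-\alpha\lambda_k}{U_k}\E\|\br_{k-1}\|^2=\frac{\E\|\br_{k-1}\|^2}{U_{k-1}} .
\]
Put $\bv=\bv_J/\pi_J$, so that $\E\|\bv\|^2=\nu\sum_k\E\|\bv_k\|^2/\nu_k$. Summing over $k$ gives
\begin{align}\label{eq.pursuit}
\E\big[\|\br_q\|^2+\|\bv\|^2/\nu\big]\le\|\bp\|^2/\Theta .
\end{align}
The vector $(1+1/\nu)\bv$ lies in the span of $\bc_J$, and $\bmm$ is the point of this span closest
to $\by=\br_q+\bv$. Hence $\|\by-\bmm\|\le\|\br_q-\bv/\nu\|$, and
\[
\|\by\|^2+\nu\|\by-\bmm\|^2\le\|\br_q+\bv\|^2+\nu\|\br_q-\bv/\nu\|^2
=(1+\nu)\big(\|\br_q\|^2+\|\bv\|^2/\nu\big).
\]
Together with \eqref{eq.pursuit}, this proves
\begin{align}\label{eq.energy}
\E\|\by\|^2+\nu\E\|\by-\bmm\|^2\le\kappa\|\bp\|^2 .
\end{align}
For \conef, take $\by=\bp$, $\bmm=\cQ(\bp)$ and $\nu=\theta/(1-\delta\Theta)$. Then
\eqref{eq.energy} holds because $1+\delta\nu=(1+\nu)/\Theta=\kappa_1$. The rest of the proof is the
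same for both methods.

Decompose
\[
\bzeta=(\by-\bp)+\big(\cC(\by-\bmm)-(\by-\bmm)\big).
\]
Given all outputs of $\cQ$ on all workers, the mean of $\by$ is $\br_q+\sum_k\bv_k=\bp$. So the
first summands are centered and independent across workers. Given also all indices $J$, the second
summands are centered and independent across workers. This proves the claims on means and
correlations. It also gives
\[
\E\|\bzeta\|^2\le\E\|\by\|^2-\|\bp\|^2+\theta\E\|\by-\bmm\|^2,\qquad
\E\|\be^+\|^2\le\Theta\E\|\by-\bmm\|^2 .
\]
Since $\theta+(\kappa-1)\Theta=\nu$, these two bounds and \eqref{eq.energy} yield
$\E\|\bzeta\|^2+(\kappa-1)\E\|\be^+\|^2\le(\kappa-1)\|\bp\|^2$. Finally,
$\E\|\by\|^2\ge\|\bp\|^2$, so \eqref{eq.energy} gives
$\E\|\be^+\|^2\le\frac{\Theta(\kappa-1)}{\nu}\|\bp\|^2=(1-\frac1\tau)\|\bp\|^2$.
\end{proof}

\begin{lemma}\label{lem.avg}
For every $\eta\ge0$,
\[
\frac1T\sum_{t<T}\E\|\be_t^i\|^2\le2\tau\sigma^2+4\tau^2H\quad\text{for all }i,\qquad
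\frac1T\sum_{t<T}\E\|\bxi_t\|^2\le\frac\kappa N\big(\sigma+\sqrt{5\tau H}\big)^2 .
\]
\end{lemma}
\begin{proof}
Assumption~\ref{as.2} gives $\E\|\bp_t^i\|^2\le\sigma^2+\E\|\bh_t+\be_t^i\|^2$. Combine this with
Lemma~\ref{lem.step} and with
$\|\bh+\be\|^2\le(1+2\tau)\|\bh\|^2+(1+\frac1{2\tau})\|\be\|^2$ to get
\begin{align}\label{eq.rec}
\E\|\be_{t+1}^i\|^2\le\sigma^2+2\tau\E\|\bh_t\|^2+\Big(1-\frac1{2\tau}\Big)\E\|\be_t^i\|^2 .
\end{align}
Summing over $t$ and using $\be_0^i=\mathbf 0$ proves the first claim.

Next, sum the last bound of Lemma~\ref{lem.step} over $t$. The terms
$\E\|\be_t^i\|^2-\E\|\be_{t+1}^i\|^2$ telescope to a nonpositive number. By Cauchy--Schwarz and the
first claim,
\begin{align*}
\frac1T\sum_{t<T}\E\|\bzeta_t^i\|^2
&\le(\kappa-1)\Big(\sigma^2+H+\frac2T\sum_{t<T}\E\langle\bh_t,\be_t^i\rangle\Big)\\
&\le(\kappa-1)\big(\sigma^2+2\sigma\sqrt{2\tau H}+(1+4\tau)H\big)
\le(\kappa-1)\big(\sigma+\sqrt{5\tau H}\big)^2 .
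\end{align*}
The $2N$ vectors $\bg_t^i-\bh_t$ and $\bzeta_t^i$ are centered and pairwise uncorrelated. Thus
$\E\|\bxi_t\|^2\le N^{-2}\sum_i(\sigma^2+\E\|\bzeta_t^i\|^2)$, and the second claim follows.
\end{proof}

\section{Proof of Theorem~\ref{thm.leaky}}\label{app.leaky}
\begin{proof}
Put $D=\delta^q$ and $s=(1-D)/D=\beta\theta$, so that $\Gamma_q=(1-\beta)/s$. In this proof,
$\br_t^i$ denotes the final residual of worker $i$ in round $t$, with $\br_{-1}^i=\mathbf 0$. Write
$\bh_t=\nabla f(\bx_t)$ and $H=H_T$. Let $A$, $R$ and $X$ be the averages, over $0\le t<T$ and over
$i$, of
\[
\E\|\bp_t^i\|^2,\qquad \E\|\br_{t-1}^i\|^2,\qquad \E\langle\bh_t,\br_{t-1}^i\rangle,
\]
respectively.

\emph{Step 1: the bias caused by the leak.} Each undamped pursuit step multiplies the expected
squared residual by at most $\delta$, so $R\le DA$. Assumptions~\ref{as.2} and~\ref{as.3} give
$A\le\sigma^2+H+2\beta X+\beta^2\Theta R$. Therefore
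\begin{align}\label{eq.R}
\omega R\le\sigma^2+H+2\beta X,\qquad
\omega:=\frac1D-\beta^2\Theta=(1-\beta)(1+\beta+s)>0 .
\end{align}
Expanding $\|\br_{t-1}^i-\bh_t/(1-\beta)\|^2\ge0$ gives $R\ge2X/(1-\beta)-H/(1-\beta)^2$.
Substitute this in \eqref{eq.R} and multiply by $1-\beta$:
\[
2(1+s)(1-\beta)X\le(1-\beta)\sigma^2+(2+s)H .
\]
Since $s/(1+s)=1-D$, this is equivalent to
\begin{align}\label{eq.align}
H-(1-\beta)X\ge\frac{1-D}{2}\big(H-\Gamma_q\sigma^2\big).
\end{align}
Also, $2\beta X\le2\sqrt{HR}\le\omega R/2+2H/\omega$. Inserting this in \eqref{eq.R} bounds $R$,
and hence $A$, by $K_1(\sigma^2+H)$, where $K_1$ depends only on $\delta,\theta,q$.

\emph{Step 2: descent.} Let $\bz_t=\bx_t-\eta\bar\br_{t-1}$. Then $\bz_{t+1}=\bz_t-\eta\bd_t$, where
$\bd_t=\bar\bmm_t+\bar\br_t-\bar\br_{t-1}$. Condition on the history up to, but not including, the
calls to $\cC$ in round $t-1$. This determines $\bx_t$ and $\bar\br_{t-1}$. The mean of
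$\bmm_t^i+\br_t^i$ over $J$ is $\bp_t^i$, so the conditional mean of $\bd_t$ is
$\bh_t-(1-\beta)\bar\br_{t-1}$.

Without damping, $\|\bv_k\|^2$ equals the decrease of the squared residual in step $k$. Hence
$\E\|\bmm_t^i\|^2=q\sum_k\E\|\bv_k\|^2\le q\E\|\bp_t^i\|^2$. It follows that the time average of
$\E\|\bd_t\|^2$ is at most $(\sqrt q+2)^2A\le9qA$. Smoothness gives
\[
f(\bz_{t+1})\le f(\bz_t)-\eta\langle\bh_t,\bd_t\rangle
+L\eta^2\Big(\|\bar\br_{t-1}\|\|\bd_t\|+\frac12\|\bd_t\|^2\Big).
\]
Taking expectations and summing, we obtain $H-(1-\beta)X\le\Delta/(\eta T)+8qL\eta A$. By Step~1
and the choice $\eta=1/(L\sqrt T)$,
\[
H\le\Gamma_q\sigma^2+\frac{K_2}{\sqrt T}\big(L\Delta+\sigma^2+H\big),
\]
where $K_2$ depends only on $\delta,\theta,q$. For $T\ge4K_2^2$, move the last term to the left and
use $(1-K_2/\sqrt T)^{-1}\le1+2K_2/\sqrt T$.
\end{proof}

\section{Proof of Theorem~\ref{thm.lower}}\label{app.lower}
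\begin{proof}
The upper bound on $\cR_T$ follows from Theorem~\ref{thm.main}, by using the optimal schedule and
returning a uniformly random iterate. The two lower bounds use Appendix~\ref{app.setup} and
Lemma~\ref{lem.info} below.

\emph{Step 1: upper bound for quadratics.} Run \name with the optimal schedule for
$\lceil\sqrt T\rceil$ rounds, and pick a random iterate $\bx'$. By Theorem~\ref{thm.main},
$H:=\E\|\nabla f(\bx')\|^2\to0$. Discard the buffers, and run the remaining $T'$ rounds at $\bx'$
with $\eta=0$, numbering them from zero. Return
$\hat\bx=\bx'-\frac1{LT'}\sum_{t<T'}\bar\bmm_t$. Since
$\bar\bmm_t=\nabla f(\bx')+\bxi_t+\bar\be_t-\bar\be_{t+1}$, we have
\[
\nabla f(\hat\bx)=-\frac1{T'}\sum_{t<T'}\bxi_t+\frac{\bar\be_{T'}}{T'} .
\]
The $\bxi_t$ are martingale differences. By Lemma~\ref{lem.avg}, the first term has mean square at
most $\kappa_q(\sigma+\sqrt{5\tau H})^2/(NT')$. By \eqref{eq.rec} and induction, the second has mean
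square at most $(2\tau\sigma^2+4\tau^2H)/T'^2$. Hence
$\E\|\nabla f(\hat\bx)\|^2\le(1+o(1))\kappa_q\sigma^2/(NT)$, uniformly over the class.

\emph{Step 2: lower bound for quadratics.} Fix $0<\kappa<\kappa_q$. Use \eqref{eq.quad} with a fixed
$G>0$ that is small enough for Lemma~\ref{lem.info}. The output is $\hat\bx=\ell(\bn)$ with
$\bn\in W$, so $\nabla f(\hat\bx)=L\bn+(L\langle\bphi,\bn\rangle-G)\bu$. By Cauchy--Schwarz,
\[
G\le|G-L\langle\bphi,\bn\rangle|+\sqrt{S(W)}\,L\|\bn\|\le\sqrt{1+S(W)}\,\|\nabla f(\hat\bx)\| .
\]
Thus $\cR_T^{\rm quad}\ge G^2/(1+NTG^2/(\kappa\sigma^2))$, and
$\liminf_TNT\,\cR_T^{\rm quad}\ge\kappa\sigma^2$. Let $\kappa\uparrow\kappa_q$.

\emph{Step 3: a nonconvex chain.} We use a chain in the style of \cite{carmon}, with the noise
placed on the active link as in \cite{arjevani}. Here each link is a copy of $\mathbb R\bu\oplus E$.
Fix $C^2$ functions $\Psi,\Phi,\Lambda$ on $\mathbb R$, with bounded first and second derivatives,
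such that:
\begin{itemize}
\item $\Psi$ is nondecreasing, $\Psi=0$ on $(-\infty,\frac12]$, and $\Psi=1$ on $[1,\infty)$;
\item $\Phi$ is nonnegative, bounded and nondecreasing, and $\Phi'\ge1$ on $[-1,1]$;
\item $\Lambda$ is nonincreasing, $\Lambda=0$ on $[0,\infty)$, and $\Lambda'=-1$ on $(-\infty,-1]$.
\end{itemize}
With $y_0=1$, and for $\bx=(\bx^{(1)},\dots,\bx^{(M)})\in(\mathbb R\bu\oplus E)^M$, define
\begin{gather*}
F(y_1,\dots,y_M)=\sum_{j=1}^M\big(\Lambda(y_j)-\Psi(y_{j-1})\Phi(y_j)\big),\\
\psi(s\bu+\bn)=s+1-\sqrt{1+\|\bn\|^2}\quad(\bn\in E),\qquad
f_0(\bx)=F\big(\psi(\bx^{(1)}),\dots,\psi(\bx^{(M)})\big).
\end{gather*}
We have
\begin{align}\label{eq.partial}
\partial_jF=\Lambda'(y_j)-\Psi(y_{j-1})\Phi'(y_j)-\Psi'(y_j)\Phi(y_{j+1}),
\end{align}
where the last term is absent for $j=M$. There are absolute constants $c_1,c_2,c_3$ such that
$f_0(\mathbf 0)-\inf f_0\le c_1M$, $|\partial_jF|\le c_2$, and $\nabla f_0$ is $c_3$-Lipschitz. For
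the last claim, note that $\nabla^2F$ is tridiagonal with bounded entries, that
$\|\nabla\psi\|^2\le2$, and that $\|\nabla^2\psi\|\le1$. The chain rule then gives
$\|\nabla^2f_0\|\le2\|\nabla^2F\|+c_2$.

Write $y_j=\psi(\bx^{(j)})$. We need two consequences of \eqref{eq.partial}.
\begin{enumerate}
\item[(a)] If $y_j\le\frac12$ and $\bx$ vanishes in all blocks after $j$, then $\nabla f_0(\bx)$
vanishes in those blocks.
\item[(b)] If $y_M<1$, then $\|\nabla f_0(\bx)\|\ge1$. Indeed, let $j$ be the first index with
$y_j<1$. Then $\Psi(y_{j-1})=1$. All terms of \eqref{eq.partial} are nonpositive, and one of the
first two is at most $-1$. Finally, $\partial_jF$ is the derivative of $f_0$ along $\bu$ in block $j$.
\end{enumerate}

\emph{Step 4: each link takes many rounds.} Set $\kappa=\kappa_q/2$ and
\[
\epsilon^4=\frac{3\kappa L\Delta\sigma^2}{64c_1c_2^2c_3NT},\quad G=2c_2\epsilon,\quad
M=\Big\lfloor\frac{L\Delta}{c_1c_3\epsilon^2}\Big\rfloor,\quad
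B=\Big\lfloor\frac{3\kappa\sigma^2}{4NG^2}\Big\rfloor,\quad
f(\bx)=\frac{c_3\epsilon^2}{L}f_0\Big(\frac{L\bx}{c_3\epsilon}\Big).
\]
Then $f$ satisfies Assumption~\ref{as.1}. For large $T$, Lemma~\ref{lem.info} applies to $G$, and
$M,B\ge1$. Since $\lfloor s\rfloor\ge s/2$ for $s\ge1$, we get $MB\ge T$.

Split the rounds into phases of length $B$. In phase $j$, start a new copy of the construction of
Lemma~\ref{lem.info} in block $j$. In the other blocks, the oracle is exact and both compressors act
as the identity. Assumptions~\ref{as.2}--\ref{as.4} then hold on the whole space.

We show by induction that, throughout phase $j$, we have $S(W)\le\frac34$ and all vectors vanish in
the blocks after $j$. At the start of the phase, all vectors also vanish in block $j$. Their
block-$j$ components therefore form a $q$-call span method started from zero. Suppose
$S(W)\le\frac34$, and let $\bx$ be in the span of the messages. Block $j$ of $L\bx/(c_3\epsilon)$
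equals $\ell(\bn)$ for some $\bn\in W$. Since
\[
\langle\bphi,\bn\rangle+\tfrac12\le\sqrt{\tfrac34}\,\|\bn\|+\tfrac12\le\sqrt{1+\|\bn\|^2},
\]
we have $y_j\le\frac12$. By (a), the later blocks remain zero. Block $j$ of $\nabla f(\bx)$ is
\[
\epsilon\,\partial_jF\cdot\Big(\bu-\frac{\bn}{\sqrt{1+\|\bn\|^2}}\Big).
\]
This has the form \eqref{eq.gradform} with $|\gamma|\le\epsilon c_2(1+\sqrt{S(W)})\le G$. So
Lemma~\ref{lem.info} applies to the next round as well, and keeps
$S(W)\le BNG^2/(\kappa\sigma^2)\le\frac34$ through the end of the phase.

There are at most $M$ phases, so the output has $y_M\le\frac12$. By (b),
$\|\nabla f(\hat\bx)\|^2\ge\epsilon^2$ on every run. This is the claimed bound.
\end{proof}

\begin{lemma}\label{lem.info}
Let $\delta^q\Theta<1$ and $0<\kappa<\kappa_q$. There is $s_*>0$, depending only on
$\delta,\theta,q,\kappa$, with the following property. If $G^2\le s_*\sigma^2$ and
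$\dim E\ge(q+3)NT$, then there is a compressor $\cQ$ satisfying Assumption~\ref{as.4} under which
every $q$-call span method has
\[
S(W)\le\frac{tNG^2}{\kappa\sigma^2}
\]
after $t\le T$ rounds, provided that \eqref{eq.gradform} held in those rounds.
\end{lemma}
\begin{proof}
Fix a maximizer $a_0$ of \eqref{eq.dual}. For $\delta'\in(0,\delta)$ and $\alpha'=1-\delta'$, define
$a_k$ by the recursion of Proposition~\ref{prop.kappa} with $(\delta',\alpha')$ in place of
$(\delta,\alpha)$. By continuity, we can fix $\delta'$ so that
\[
\kappa':=\frac1\Theta+\frac1{\alpha'}\Big(a_0^2-\frac{a_q^2}\Theta\Big)\ge\kappa .
\]
Put $b=G/(\sqrt{\kappa'}\sigma)$. Choose $s_*$ so that $G^2\le s_*\sigma^2$ implies
$1+b^2a_q^2/\alpha'\le\delta/\delta'$. We show that each worker adds at most $b^2$ to $S(W)$ per
round, and that every round starts with
\begin{align}\label{eq.inv}
S(V_i)\le\frac{b^2}{\Theta}\Big(\frac{a_q^2}{\alpha'}-1\Big).
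\end{align}
The latter holds initially. The gradient step adds at most $G^2/\sigma^2=\kappa'b^2$, after which
$S(V_i)\le b^2a_0^2/\alpha'$.

\emph{Calls to $\cQ$.} Let the input be $\by=\ell(\bn_0+\bn)$ with $\bn_0\in W$ and $\bn\in V_i$.
If $\bn=\mathbf 0$, or if the input is not of this form, return $\by$. Otherwise, put
$h=\langle\bphi,\bn\rangle/\|\bn\|$, take a fresh $\bw$, add it to $V_i$, and set
\[
\langle\bphi,\bw\rangle=-\operatorname{sign}(h)\frac{(\sqrt{\alpha'}|h|-b)_+}{\sqrt{\delta'}},\qquad
\bv=\sqrt{\alpha'}\frac{\bn}{\|\bn\|}+\sqrt{\delta'}\,\bw,\qquad
\cQ(\by)=\ell\big(\bn_0+\sqrt{\alpha'}\|\bn\|\bv\big).
\]
Then $\bv$ is a unit vector of $V_i$ with $|\langle\bphi,\bv\rangle|\le b$. If
$S(V_i)\le b^2a_{k-1}^2/\alpha'$ before the $k$th call, then $\sqrt{\alpha'}|h|\le ba_{k-1}$. After
the call, therefore,
\[
S(V_i)\le\frac{b^2a_{k-1}^2}{\alpha'}+\frac{b^2(a_{k-1}-1)^2}{\delta'}=\frac{b^2a_k^2}{\alpha'}
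\le\frac{b^2a_q^2}{\alpha'} .
\]
The vector $\bn-\sqrt{\alpha'}\|\bn\|\bv$ lies in $V_i$ and has squared norm $\delta'\|\bn\|^2$. Its
image under $\ell$ is $\by-\cQ(\by)$. Hence
\[
\|\by-\cQ(\by)\|^2\le\delta'\big(1+S(V_i)\big)\|\bn\|^2\le\delta\|\by\|^2,
\]
which is Assumption~\ref{as.4}.

\emph{The message.} If the message comes from a call with $\bn\ne\mathbf 0$, publish the vector
$\bv$ of that call. In all cases the message now lies in $\ell(W)$, and some amount $s\le b^2$ has
moved from $S(V_i)$ to $S(W)$.

Next, add to $V_i$ a fresh vector with $\bphi$-coordinate zero. On the unit sphere of $V_i$, the
function $\langle\bphi,\cdot\rangle^2$ now takes every value in $[0,S(V_i)]$. Publish a unit vector
at which it equals $\min\{S(V_i),b^2-s\}$. In total, $S(W)$ has grown by at most $b^2$, and $S(V_i)$
has either dropped by $b^2$ or become zero. In both cases $S(V_i)\le b^2(a_q^2/\alpha'-1)$. By
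\eqref{eq.store}, the storage step restores \eqref{eq.inv}.

After $t$ rounds, we thus have $S(W)\le tNb^2\le tNG^2/(\kappa\sigma^2)$.
\end{proof}

\section{Proof of Theorem~\ref{thm.floor}}\label{app.floor}
\begin{proof}
\emph{Step 1: upper bound.} Returning $\bx_0$ gives $\cR_T\le2L\Delta$. If $\delta^q\Theta>1$,
Theorem~\ref{thm.leaky} gives $\limsup_T\cR_T\le\Gamma_q\sigma^2$. If $\delta^q\Theta=1$, apply that
theorem with $\theta'>\theta$ and let $\theta'\downarrow\theta$.

\emph{Step 2: fixed compressors.} Use the objective \eqref{eq.quad}. Every call to the oracle, to
$\cC$ or to $\cQ$ now draws $\bw$ independently and uniformly from the signed basis vectors of $E$.
The oracle and $\cC$ are given by the formulas of Appendix~\ref{app.setup}. For $\by=s\bu+\bn$ with
$\bn\in E$, set
\[
\cQ(\by)=\alpha'\bn+\sqrt{\alpha'(1-\alpha')}\,\|\bn\|\bw
\quad\text{if }\bn\ne\mathbf 0\text{ and }\alpha':=\alpha\frac{\|\by\|^2}{\|\bn\|^2}<1,
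\]
and set $\cQ(\by)=\by$ otherwise. In the first case,
$\E\|\by-\cQ(\by)\|^2=s^2+(1-\alpha')\|\bn\|^2=\delta\|\by\|^2$. So
Assumptions~\ref{as.2}--\ref{as.4} hold, the noise is i.i.d., and the compressors are memoryless.

With probability at least $1-((q+2)NT)^2/\dim E$, no two draws lie on the same axis, so all of them
are fresh. We work on this event, whose probability tends to one as $\dim E\to\infty$.

\emph{Step 3: one round.} Let $D=\delta^q$ and $\rho_i=S(V_i)/(1+S(V_i))$. Suppose that $S(W)=0$,
and that $\rho_i<D$ for all $i$ after the gradient step. We claim that the round ends with
$S(W)=0$, and that the rest of the round multiplies each $\rho_i$ by at most $1/(D\Theta)$.

Consider a call to $\cQ$ made while $\rho_i<\delta$, that is, while $S:=S(V_i)<\delta/\alpha$. The
input is $\by=\ell(\bn)$ with $\bn\in W\oplus V_i$. If $\bn=\mathbf 0$, the output is zero.
Otherwise, $h=\langle\bphi,\bn\rangle/\|\bn\|$ satisfies $h^2\le S$, so $\alpha'=\alpha(1+h^2)<1$.
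Add $\bw$ to $V_i$ and assign $\langle\bphi,\bw\rangle=-h\sqrt{\alpha'/(1-\alpha')}$. Then $\cQ(\by)$
lies in $W\oplus V_i$ and is orthogonal to $\bphi$. It equals its own image under $\ell$, so the
invariant is kept. The new value of $S(V_i)$ is
\[
S+\frac{\alpha(1+h^2)h^2}{\delta-\alpha h^2}\le S+\frac{\alpha(1+S)S}{\delta-\alpha S}
=\frac{S}{\delta-\alpha S}.
\]
This says that $\rho_i$ is multiplied by at most $1/\delta$. Since $\rho_i$ starts below $\delta^q$,
each of the at most $q$ calls is made while $\rho_i<\delta$.

The message is orthogonal to $\bphi$, and so is $W$. Hence the component of the message in $V_i$ is
orthogonal to $\bphi$. Publishing it changes neither $S(W)$ nor $S(V_i)$. By \eqref{eq.store2}, the
storage step multiplies $\rho_i$ by at most $1/\Theta$. This proves the claim.

\emph{Step 4: induction.} Let $D\Theta>1$ and $G^2=\min\{\Gamma_q\sigma^2,2L\Delta\}$. Suppose that
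a round starts with $S(W)=0$ and $S(V_i)<1/\theta$ for all $i$, as the first round does. After the
gradient step, $S(V_i)<1/\theta+\Gamma_q=D/(1-D)$, that is, $\rho_i<D$. By Step~3, the round ends
with $S(W)=0$ and $\rho_i<1/\Theta$, that is, $S(V_i)<1/\theta$. So $S(W)=0$ in all rounds.

Let $D\Theta=1$ and $G^2=\min\{\sigma^2/(\theta(T+1)),2L\Delta\}$. By Step~3 and induction, after
the $t$th gradient step we have $S(V_i)\le tG^2/\sigma^2<1/\theta=D/(1-D)$, for every $t\le T$.
Again $S(W)=0$ in all rounds.

In both cases, every iterate and the output $\hat\bx$ lie in $\ell(W)=W$, which is orthogonal to
$\bu$. Hence $\|\nabla f(\hat\bx)\|^2\ge\langle\nabla f(\hat\bx),\bu\rangle^2=G^2$. Letting
$\dim E\to\infty$ proves the lower bounds.

The same argument applies to $f(\bx)=-\frac{G^2}{L}\sin(L\langle\bu,\bx\rangle/G)$ with
$G^2=\min\{\Gamma_q\sigma^2,L\Delta\}>0$. Its gradient has norm at most $G$ everywhere and equals
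$-G\bu$ on $\bu^\perp$. This justifies the remark on bounded gradients after
Theorem~\ref{thm.floor}.
\end{proof}

\end{document}
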